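# Testing low dimensionality, one pivot at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krauthgamer and Sasson proved that, over any field, one can test whether a matrix has rank at most $d$ by reading a random $O(d/\epsilon)\times O(d/\epsilon)$ submatrix. We prove this theorem by a short induction on the sample size. One step of Gaussian elimination turns a matrix that is $\epsilon$-far from rank $d$ into one that is $\epsilon$-far from rank $d-1$, and lowers the rank of the sample by one. The proof needs no determinant, matrix inverse or tail inequality. The same induction gives their testers for sets of vectors and for Euclidean distance matrices.

## 1 Introduction

A large data set is much easier to handle when it has few degrees of freedom. If the data is arranged in a matrix, the most basic measure of this is the rank. Deciding whether the rank is at most $d$ may require reading the whole matrix, since a single entry can change the answer.

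**Property testing.** The task becomes far cheaper if we only have to tell matrices of rank at most $d$ from those that are *$\epsilon$-far* from all such matrices, meaning that at least an $\epsilon$-fraction of the entries would have to change. Krauthgamer and Sasson [KS03] showed that it then suffices to compute the rank of a random submatrix, whose size depends only on $d$ and $\epsilon$. We give a simpler proof of this theorem.

### 1.1 Our results

**Matrix rank.** Section 2.1 proves [KS03, Theorem 2.3] in full: over every field, for rectangular matrices, with non-adaptive queries and one-sided error. The proof is a direct induction for the following bound.

- If $A$ is $\epsilon$-far from rank at most $d$, then a random $s\times s$ submatrix of $A$ has rank at most $d$ with probability at most $2^d(1-\epsilon/2)^s$.

The idea is to let the first sampled entry change the *input*. If this entry is nonzero, we pivot on it. What remains is the same test, run on a new input, with $d-1$ in place of $d$ and with the same $\epsilon$.

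**Vectors and distances.** Other kinds of pivot give the other two dimension testers of [KS03]. Neither is needed for the rank theorem.

- Whether a set of vectors has linear or affine dimension at most $d$ is testable from $O(d/\epsilon)$ random vectors (Section 2.2).
- Whether a matrix lists the distances between points of $l_2^d$ is testable from $O(d/\epsilon)$ random points (Section 3). The proof in [KS03] relies on a lemma of Parnas and Ron [PR01], while ours is self-contained.

We do not revisit the lower bounds or the norm tester of [KS03].

### 1.2 Related work

The proof in [KS03] follows a growing submatrix. It separates three ways in which the rank can increase: through a row, a column or an entry. If all three are rare, it repairs $A$ into a nearby matrix of low rank. A second lemma compares the resulting random process with a binomial one and applies the Chernoff bound.

Li, Wang and Woodruff [LWW14] maintain a nonsingular submatrix $P=A[R,C]$ instead, and obtain an adaptive tester with $O(d^2/\epsilon)$ queries. The simplest earlier argument we know, and the closest to ours, is the analysis of their method by Parnas [Par26, Section 3]. It is written for the real rank of $0/1$ matrices but works over any field. She forms the low-rank matrix $\widehat A=A[*,C]\,P^{-1}A[R,*]$ and checks that it agrees with $A$ on the rows $R$ and the columns $C$. Schur's determinant formula then shows that $P$ can be enlarged exactly at the positions where $A$ and $\widehat A$ differ. Adding a tail estimate for the time needed to make $d+1$ enlargements gives the rank theorem.

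Our proof has the same algebraic origin, since successive pivots would produce the residual $A-\widehat A$. The simplification is that farness passes to the pivoted matrix, so only the first pivot ever has to be examined. There is no submatrix to maintain, no approximation $\widehat A$ to construct and verify, and no random process to analyze afterwards. The only low-rank matrix that we ever exhibit as a competitor to the input is the zero matrix.

The individual ingredients are standard. The pivot is the rank-one reduction of Gaussian elimination. Elimination with random pivots is also studied one step at a time in numerical linear algebra [CETW22, GW26], with input-dependent sampling and with error measured in norm. The factor $2^d$ in our bound is the usual exponential weight behind Chernoff bounds. The pivot of Section 3 is the projection step of the FastMap heuristic of Faloutsos and Lin [FL95].

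Finally, Balcan, Li, Woodruff and Zhang [BLWZ19] give a non-adaptive rank tester with $\widetilde O(d^2/\epsilon)$ queries. It reads a pattern of entries that is not a submatrix, and its analysis is considerably longer.

### 1.3 Preliminaries

Fix $0<\epsilon\le 1$ and write $[n]=\{1,\dots,n\}$. When $d=0$, read $O(d/\epsilon)$ as $O(1/\epsilon)$.

**Definition 1 (Farness).** A matrix, or a list of vectors, is *$\epsilon$-far* from a property if it differs in at least an $\epsilon$-fraction of its positions from every object of the same shape that has the property.

**Definition 2 (One-sided tester).** A randomized algorithm is a *one-sided tester* for a property if it always accepts inputs that have the property, and accepts each $\epsilon$-far input with probability at most $1/3$.

For lists $I=(i_1,\dots,i_s)$ and $J=(j_1,\dots,j_s)$, possibly with repetitions, $A[I,J]$ denotes the $s\times s$ matrix whose $(a,b)$ entry is $A_{i_aj_b}$. Row $i$ of $A$ is $A_{i*}$, and column $j$ is $A_{*j}$.

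## 2 Linear structure

This section proves the rank theorem and then adapts the proof to lists of vectors.

### 2.1 The rank of a matrix

**Theorem 2.1 ([KS03, Theorem 2.3]).** *Over any field, the property that an $m\times n$ matrix $A$ has rank at most $d$ has a one-sided tester that reads only a random $O(d/\epsilon)\times O(d/\epsilon)$ submatrix of $A$.*

*Proof.* Draw $I\in[m]^s$ and $J\in[n]^s$ uniformly and independently, and accept exactly when $\operatorname{rank}A[I,J]\le d$. A matrix of rank at most $d$ is always accepted. For far matrices we have the following bound.

**Lemma 2.2.** *If $A$ is $\epsilon$-far from rank at most $d$, then for every $s\ge0$,*

$$\Pr\big[\operatorname{rank}A[I,J]\le d\big]\le 2^d(1-\epsilon/2)^s. \tag{1}$$

*Proof.* We use induction on $s$, for all $A$ and all $d\ge-1$ at once. If $d=-1$ the event is empty, and if $d\ge0$ and $s=0$ the bound is at least $1$. So let $d\ge 0$ and $s\ge1$, and put $q=2^d(1-\epsilon/2)^{s-1}$.

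Write $I=(i,I')$ and $J=(j,J')$, and condition on $(i,j)$. Since $A[I',J']$ is a submatrix of $A[I,J]$, the conditional probability of acceptance is at most $q$ by induction.

If $A_{ij}\ne0$, we can do better. Let

$$A'=A-A_{*j}A_{i*}/A_{ij}.$$

This matrix is $\epsilon$-far from rank at most $d-1$. Indeed, if $B$ has rank at most $d-1$, then $B+A_{*j}A_{i*}/A_{ij}$ has rank at most $d$, and it differs from $A$ exactly where $B$ differs from $A'$. Moreover, subtracting multiples of the first row from the other rows turns $A[I,J]$ into

$$\begin{pmatrix}A_{ij}&*\\0&A'[I',J']\end{pmatrix},$$

so acceptance means that $\operatorname{rank}A'[I',J']\le d-1$. As $A'$ does not depend on $I',J'$, this has probability at most $q/2$ by induction.

Finally, $A$ is $\epsilon$-far from the zero matrix, so $A_{ij}\neq0$ with probability at least $\epsilon$. The probability of acceptance is therefore at most

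$$(1-\epsilon)\,q+\epsilon\, q/2=2^d(1-\epsilon/2)^s. \tag{2}$$

This proves the lemma. $\square$

For $s=\lceil 2(d+2)/\epsilon\rceil$, the right side of (1) is at most $2^de^{-(d+2)}<1/3$, and Theorem 2.1 follows. $\square$

**Remark.** The tester in [KS03] samples without replacement, and the same bound holds for it. Discard repetitions from $I$ and $J$, then add uniformly random unused indices until there are $\min\{s,m\}$ rows and $\min\{s,n\}$ columns. By symmetry the resulting submatrix is uniformly distributed, and its rank is at least that of $A[I,J]$.

### 2.2 The span of a set of vectors

For vectors, pivoting means passing to a quotient space.

**Theorem 2.3 ([KS03, Theorem 2.1]).** *Let $V$ be a vector space. The property that $v_1,\dots,v_n\in V$ lie in a linear (respectively, affine) subspace of dimension at most $d$ has a one-sided tester that reads $O(d/\epsilon)$ random vectors of the list.*

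*Proof.* In the linear case, draw $s$ vectors of the list uniformly and independently, and accept exactly when their span has dimension at most $d$. Lists with the property are always accepted.

We bound the acceptance probability of an $\epsilon$-far list by $2^d(1-\epsilon/2)^s$, with the same base cases and the same $q$ as in Lemma 2.2. Condition on the first sampled vector $v$. Discarding it bounds the conditional probability by $q$.

If $v\ne0$, map the list to $V/\langle v\rangle$. The image is $\epsilon$-far from dimension at most $d-1$, because a subspace of that dimension pulls back to one of dimension at most $d$ that misses the same members of the list. Acceptance means that the images of the other $s-1$ samples span a space of dimension at most $d-1$. By induction, this has probability at most $q/2$.

The subspace $\{0\}$ misses at least $\epsilon n$ members of the list, so $v\ne0$ with probability at least $\epsilon$. Thus (2) completes the induction, and we choose $s$ as before.

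In the affine case, read one extra random vector $w$ of the list and run the linear tester on $v_1-w,\dots,v_n-w$. If the original list has affine dimension at most $d$, the new list has linear dimension at most $d$. If the original list is $\epsilon$-far from the affine property, the new list is $\epsilon$-far from the linear one. $\square$

## 3 Euclidean structure

For a distance matrix, the pivot is a pair of points. We remove from every distance its component along the line through that pair, as in [FL95].

**Theorem 3.1 ([KS03, Theorem 3.4]).** *The property that a real $n\times n$ matrix $M$ is the distance matrix of $n$ points of $l_2^d$, not necessarily distinct, has a one-sided tester that reads only the entries among $O(d/\epsilon)$ random indices.*

*Proof.* Call a square matrix $D$ *$d$-realizable* if there are points $x_a\in\mathbb R^d$ with $D_{ab}=\|x_a-x_b\|^2$ for all $a,b$. Put $D_{ab}=M_{ab}|M_{ab}|$. Since $t\mapsto t|t|$ is a bijection of $\mathbb R$, our task is the same as testing whether $D$ is $d$-realizable.

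Draw $s$ independent uniform pairs from $[n]^2$, and let $U$ be the set of indices that occur in them. Accept exactly when the principal submatrix $D[U]$ is $d$-realizable. A $d$-realizable input is always accepted.

We show by induction on $s$ that, for every $d\ge0$, every real matrix $D$ that is $\epsilon$-far from $d$-realizable is accepted with probability at most $2^d(1-\epsilon/2)^s$. The case $s=0$ is trivial. For $s\ge1$, define $q$ as before and condition on the first pair $(i,j)$. Discarding this pair bounds the conditional probability by $q$. The zero matrix is $d$-realizable, so $D_{ij}\neq0$ with probability at least $\epsilon$. By (2), it suffices to prove the bound $q/2$ when $D_{ij}\ne0$.

In that case, if $D_{ij}<0$ or $d=0$, the tester rejects. Otherwise define, for all $a,b\in[n]$,

$$y_a=\frac{D_{ia}-D_{ja}}{2\sqrt{D_{ij}}},\qquad D'_{ab}=D_{ab}-(y_a-y_b)^2.$$

The matrix $D'$ is $\epsilon$-far from $(d-1)$-realizable. Indeed, the squared distances of points $z_a\in\mathbb R^{d-1}$ agree with $D'$ exactly where those of the points $(z_a,y_a)\in\mathbb R^d$ agree with $D$.

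Now suppose that the tester accepts, and let the points $x_a\in\mathbb R^d$, $a\in U$, realize $D[U]$. Then $u=(x_j-x_i)/\sqrt{D_{ij}}$ is a unit vector, and

$$D_{ia}-D_{ja}=\|x_i\|^2-\|x_j\|^2+2\langle x_a,x_j-x_i\rangle\qquad(a\in U).$$

Hence $y_a-y_b=\langle x_a-x_b,u\rangle$ for $a,b\in U$. By Pythagoras' theorem, the projections of the points $x_a$ onto $u^\perp\cong\mathbb R^{d-1}$ realize $D'[U]$.

In particular, $D'$ passes the test for dimension $d-1$ on the remaining $s-1$ pairs. As $D'$ does not depend on those pairs, this has probability at most $q/2$ by induction. Taking $s=\lceil2(d+2)/\epsilon\rceil$ proves the theorem. $\square$
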